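# THE VARIANCE COST OF BIAS CORRECTION AT AN ENDPOINT

Claude

*Autonomous unpublished manuscript*

Hall and Park (2002) showed that the bias of the sample maximum can be estimated with relative error $n^{-2/5}$, and no faster, when the distribution function has three derivatives. We determine how much variance must be paid to remove all but a fraction $\delta$ of this bias. The distribution is assumed to have bounded support and, near its endpoint, a density that is bounded away from zero and has Hölder smoothness $s\ge1$. The constants defining this class are known. If $\delta\to0$ and $n^s\delta\to\infty$, the minimax relative variance of the bias estimator and the minimax relative increase in the variance of the corrected maximum are both asymptotic to a constant multiple of $1/(n\delta^{1/s})$. We identify the constant and attain it with a nonnegative estimator. If $n^{-\Gamma}\le\delta\le n^{-s}$, for any fixed $\Gamma$, both quantities are of exact order $\max_{k\ge1}(n^{ks}\delta)^{-k/(ks+1)}$. Nonnegative bias estimators can achieve worst-case relative bias of order $n^{-s}$, but of no smaller order.

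*AMS subject classifications.* Primary 62G05; secondary 62G20, 62G32.

*Key words and phrases.* Bias–variance trade-off, endpoint, exact constant, minimax bound, nonnegative estimator, sample maximum.

## 1. Introduction

When a density is positive at its upper endpoint, the bias of the sample maximum is as large as its standard deviation, and so it is worth correcting. Hall and Park (2002, Theorems 5.1 and 5.2) constructed a bias estimator that always has the right sign. They proved that its relative error is $O_p(n^{-2/5})$ for distribution functions with three derivatives, and that this rate is optimal. Their results do not say how much bias remains in the corrected maximum, how much its variance grows, or whether insisting on the right sign has a cost. We answer these questions for densities of any Hölder smoothness $s\ge1$. Hall and Park's case is $s=2$.

Our first method, introduced in Section 2, writes the bias estimator as a positive combination of products. It is nonnegative. When the permitted relative bias tends to zero more slowly than $n^{-s}$, its worst-case variance is asymptotically the smallest possible among all estimators, constant included. The same is true of the variance that it adds to the maximum.

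Our second method, introduced in Section 3, gives up the sign and combines kernel estimators on scales finer than the spacings between the data. It makes the bias smaller than any prescribed power of $n^{-1}$, at a cost in variance that is optimal up to a constant factor. The exponent of this cost is a piecewise linear function of the exponent of the bias, with infinitely many pieces. Giving up the sign is unavoidable. The theorems are stated in Section 4 and proved in Section 5. Both methods use the constants of the smoothness class, and we do not treat adaptation or Hall and Park's bivariate problem.

Bias reduction at an endpoint goes back to Robson and Whitlock (1964). For integer $s$, their combinations of the top $s+1$ order statistics have bias of order $n^{-1-s}$, at the price of a constant factor in variance. Our results show that this order of bias cannot be improved by any estimator whose variance is $O(n^{-2})$. Other approaches, mostly for more general tails, include those of Cooke (1979), Hall (1982) and Fraga Alves, Neves and Rosário (2017). Unbiased estimation when the shape of the density is known was treated by Tate (1959), and for integrals of boundary curves by Reiß and Selk (2017).

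The closest work on optimal trade-offs is that of Low (1995), who found the exact relation between bias and variance for linear functionals in Gaussian white noise. Our constant comes from the corresponding extremal problem, and our use of duality and of the Cramér–Rao inequality follows Donoho (1994) and Low (1995). Gao (2017) solved that extremal problem at a boundary point for $s=2$. Derumigny and Schmidt-Hieber (2023) gave lower bounds in several other models, including support boundaries of Poisson processes with known intensity. These results do not cover an endpoint with unknown density, where the relation takes the white noise form only until the relative bias reaches $n^{-s}$.

We also borrow three devices. Poisson products are standard in Monte Carlo work; see Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006). Truncated multilinear expansions about a pilot estimator were used by Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Tilting the truncation to remove logarithmic factors is familiar from sparse grids; see Bungartz and Griebel (2004).

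## 2. Moderate correction: A product estimator

Let $X_1,\dots,X_n$ be a random sample from a distribution $F$ with unknown upper endpoint $a$. Put $M=\max_iX_i$ and $\beta=E(a-M)$. Any estimator of $a$ can be written as $M+\check\beta$, and its bias equals the bias of $\check\beta$ as an estimator of $\beta$.

Fix $s\ge1$, $L>0$ and $B>1$. Let $p$ be the largest integer strictly less than $s$, and define
$$[\psi]_s=\sup_{x\ne y}\frac{|\psi^{(p)}(x)-\psi^{(p)}(y)|}{|x-y|^{s-p}}.$$
Let $\mathcal F$ be the class of distributions, with any real endpoint $a$, that are supported in $[a-B,a]$ and have on $[a-B^{-1},a]$ a density $f$ satisfying $B^{-1}\le f\le B$ and $[f]_s\le L$.

A *kernel of order $s$* is a bounded function $K$ with compact support in $[0,\infty)$, such that $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le p$. Write $K_h(u)=h^{-1}K(u/h)$, let $\|\cdot\|$ be the norm of $L^2[0,\infty)$, and put
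$$\Lambda(K)=\sup\Big\{\Big|\int K\psi-\psi(0)\Big|:[\psi]_s\le1\Big\}.$$

We have $\beta=\int_{-\infty}^aF^n$, and $M$ has density $nfF^{n-1}$ near $a$. Hence, for $a-B^{-1}\le y<a$,
$$\beta=E\Big\{\frac{F(M)}{nf(M)}\,I(M\ge y)\Big\}+O\{F(y)^n\}.\tag{2.1}$$
This is the identity behind Tate's estimator. The ratio $f(M)/F(M)$ is the conditional density, at zero, of the distances from $M$ to the other data. We need a nonnegative and nearly unbiased estimator of its reciprocal.

Choose an integer $J>2s$. Let $z_1,\dots,z_J>0$ and $\omega_1,\dots,\omega_J>0$ be the Gauss–Laguerre nodes and weights, so that $\sum_i\omega_iz_i^k=k!$ for $0\le k<2J$. Expansion about $x=1$ gives, uniformly on compact subsets of $(0,\infty)$,
$$\sum_i\omega_ie^{z_i(1-x)}=x^{-1}+O(|1-x|^{2J}).\tag{2.2}$$

Omit one maximal observation, and let $Y_1,\dots,Y_{n-1}$ be the remaining distances $M-X_i$ in their original order. Given a bandwidth $h$, put $n_1=\lceil n^{3/4}\rceil$, $m=n-2n_1$ and $h_1=\max(h,n^{-1/4})$. Let $1/r$ be the point of $[(2B)^{-1},2B]$ nearest to $n_1^{-1}\sum_{i\le n_1}K_{h_1}(Y_i)$. Let $N$ be an independent Poisson variable with mean $m$, and define
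$$\beta^*=\frac rn\sum_{i=1}^J\omega_ie^{z_i}\prod_{j=1}^N\Big\{1-\frac{z_ir}{m}K_h(Y_{n_1+j})\Big\}.\tag{2.3}$$
Our estimator is $\hat\beta=\min(\beta^*,1)$ if $N<n-n_1$, and $\hat\beta=0$ otherwise.

There is a constant $C_0$, depending on $K$, $J$ and $B$, such that every factor in (2.3) lies in $[0,2]$ when $nh\ge C_0$ and $n$ is large. Then $\hat\beta\ge0$, even if $K$ takes negative values. Averaging over $N$ removes the randomization, preserves the mean and the sign, and does not increase the variance of $\hat\beta$ or of $M+\hat\beta$.

## 3. Strong correction: A multiscale estimator

**3.1. An expansion of the endpoint.** Suppose the target for relative bias is $\delta$, where $n^{-\Gamma}\le\delta\le n^{-s}$. Choose an integer $\kappa\ge4\Gamma$ and a kernel $K$ of order $s$ supported in $[0,1]$. Form $\kappa+3$ disjoint groups of $m=\lfloor n/(\kappa+3)\rfloor$ observations. Let $x_0$ be the maximum of the first group. Let $1/r$ be the point of $[B^{-1},B]$ nearest to the average, over the second group, of $K_{n^{-1/4}}(x_0-X_i)$.

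For $j\ge0$ put $H_j=2^{-j}/n$ and
$$f_j^\pm(x)=\int K_{H_j}\{\pm(y-x)\}\,dF(y).$$
Define
$$D_0=f_0^+,\qquad e_0=1-rf_0^-,\qquad D_j=f_j^+-f_{j-1}^+,\qquad e_j=-r(f_j^--f_{j-1}^-)\quad(j\ge1).$$
For $x$ near and below $a$ we have $\sum_jD_j=f$ and $\sum_je_j=1-rf$. The $D_j$ look outward, and vanish beyond $a$. The $e_j$ look inward, and so are unaffected by the jump in the density.

Consider vectors $\mathbf j=(j_0,\dots,j_k)$ of integers with $j_0\ge0$ and $j_1,\dots,j_k\ge1$. For $0\le k\le l\le\kappa$ put
$$Z_{l,\mathbf j}=r\int_{x_0}^\infty D_{j_0}\,e_0^{\,l-k}\prod_{i=1}^ke_{j_i}\,dx.$$
Integrate the identity $1=rf\sum_{l\le\kappa}(1-rf)^l+(1-rf)^{\kappa+1}$ over $(x_0,a)$. Provided $x_0$ is close to $a$, we obtain
$$a=x_0+\sum_{l=0}^\kappa\sum_{k=0}^l\binom lk\sum_{\mathbf j}Z_{l,\mathbf j}+\int_{x_0}^a(1-rf)^{\kappa+1}dx.\tag{3.1}$$

**3.2. Truncation.** The integrand of $Z_{l,\mathbf j}$ has $l+1$ factors. Estimate each from a different one of the remaining groups, replacing $F$ by the empirical distribution of that group, and call the result $\hat Z_{l,\mathbf j}$. Given $x_0$ and $r$, it is unbiased for $Z_{l,\mathbf j}$. Put
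$$w(\mathbf j)=j_0+s(j_1+\dots+j_k),\qquad \sigma(\mathbf j)=\max_ij_i-\min_ij_i,\qquad \tau_k=\log_2(n^{-ks}/\delta).$$
When $k=0$, retain $\mathbf j$ if $j_0\le\tau_0$. When $k\ge1$, retain $\mathbf j$ if
$$w(\mathbf j)\le\tau_k+\sigma(\mathbf j)/(2k).\tag{3.2}$$
Our endpoint estimator is
$$T=x_0+\sum_{l=0}^\kappa\sum_{k=0}^l\binom lk\sum_{\mathbf j\ \mathrm{retained}}\hat Z_{l,\mathbf j},\tag{3.3}$$
and the corresponding bias estimator is $T-M$.

## 4. Theoretical properties

**4.1. The exact constant.** Call an estimator $\check\beta$ *$\delta$-accurate* if
$$\sup_{F\in\mathcal F}|E_F(\check\beta)/\beta-1|\le\delta.$$
Equivalently, $M+\check\beta$ retains at most a fraction $\delta$ of the bias of $M$. With infima taken over all $\delta$-accurate estimators, define
$$V_n(\delta)=\inf_{\check\beta}\sup_{F\in\mathcal F}\frac{\operatorname{var}_F(\check\beta)}{\beta^2},\qquad W_n(\delta)=\inf_{\check\beta}\sup_{F\in\mathcal F}\Big\{\frac{\operatorname{var}_F(M+\check\beta)}{\operatorname{var}_F(M)}-1\Big\}.$$
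Let $\mathcal D$ be the space of infinitely differentiable, compactly supported functions on $[0,\infty)$, which need not vanish at $0$. Put
$$I_s=\inf\{\|\psi\|^2:\psi\in\mathcal D,\ \psi(0)=1,\ [\psi]_s\le1\},$$
$$C_s=\frac{4s^2}{(2s+1)^{2+1/s}I_s},\qquad C_*=C_sL^{1/s}B^{1+1/s}.$$
Throughout this section $s\ge1$, $L>0$ and $B>1$ are fixed.

**THEOREM 4.1.** *If $\delta=\delta_n\to0$ and $n^s\delta\to\infty$, then*
$$V_n(\delta)\sim W_n(\delta)\sim\frac{C_*}{n\delta^{1/s}}.$$
*Both values are attained asymptotically by the nonnegative estimator $\hat\beta$ of Section 2, with suitable kernels and bandwidths.*

The infimum $I_s$ is unchanged if $\mathcal D$ is replaced by $L^2$; see Section 5.1. Thus $I_1=1/3$ and $C_1=4/9$. Gao (2017, Theorem 3) found $I_2\approx0.26672$, which gives $C_2\approx1.073$. With a fixed kernel, $\hat\beta$ attains the bound with $\Lambda(K)^{1/s}\|K\|^2$ in place of $C_s$. For $s=2$ and $K(u)=6(1-u)(1-2u)$ on $[0,1]$, this quantity is $4.8/\sqrt{20}$, within $0.1\%$ of $C_2$.

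Optimizing over $\delta$ gives a mean square version of Hall and Park's Theorem 5.2, for every $s\ge1$ and with constants:
$$\{1+o(1)\}\Big(\frac{C_*}n\Big)^{2s/(2s+1)}\le\inf_{\check\beta}\sup_{\mathcal F}E\Big(\frac{\check\beta}\beta-1\Big)^2\le\{2s+1+o(1)\}\Big(\frac{C_*}{2sn}\Big)^{2s/(2s+1)}.$$
For the lower bound, take $\delta^2=C_*/(n\delta^{1/s})$ and note that an estimator either fails to be $\delta$-accurate or has worst-case relative variance at least $V_n(\delta)$. For the upper bound, minimize $\delta^2+C_*/(n\delta^{1/s})$. The two bounds differ by a factor less than 2, which is about $1.65$ when $s=2$. For the estimator attaining the upper bound, the right-hand side also bounds $E(M+\hat\beta-a)^2/\operatorname{var}(M)-1$.

**4.2. Bias of arbitrary polynomial order.**

**THEOREM 4.2.** *Fix $\Gamma>s$. For all sufficiently large $n$, uniformly in $n^{-\Gamma}\le\delta\le n^{-s}$,*
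$$V_n(\delta)\asymp W_n(\delta)\asymp\max_{k\ge1}\,(n^{ks}\delta)^{-k/(ks+1)}.\tag{4.1}$$
*The implied constants depend only on $s$, $L$, $B$ and $\Gamma$. The order is attained by an estimator of the form (3.3).*

Write $\delta=n^{-\gamma}$ and $\gamma_k=(ks+1)\{(k+1)s+1\}-1$. The $k$th term in (4.1) is the largest when $\gamma_{k-1}\le\gamma\le\gamma_k$, and so every $k$ occurs. For $s=2$, Theorems 4.1 and 4.2 give the following exponents of $n$ in $V_n$ and $W_n$.

| Range of $\gamma$ | $(0,2]$ | $[2,14]$ | $[14,34]$ | $[34,62]$ | $\cdots$ |
|---|---|---|---|---|---|
| Exponent | $\gamma/2-1$ | $(\gamma-2)/3$ | $2(\gamma-4)/5$ | $3(\gamma-6)/7$ | $\cdots$ |

In particular, an endpoint estimator with bias $o(n^{-1-s})$, uniformly over $\mathcal F$, cannot have variance $O(n^{-2})$ uniformly over $\mathcal F$.

**4.3. The cost of respecting the sign.**

**THEOREM 4.3.** *With the infimum taken over all nonnegative estimators, whatever their variance,*
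$$\inf_{\check\beta\ge0}\ \sup_{F\in\mathcal F}|E_F(\check\beta)/\beta-1|\asymp n^{-s}.$$
*The order is attained by $\hat\beta$ with $h=C_0/n$.*

Nonnegativity therefore has no asymptotic cost in the range of Theorem 4.1, and is impossible when $\delta=o(n^{-s})$.

When $s=2$ and $L=B$, the translates of Hall and Park's class form a subclass of $\mathcal F$. For large $n$ it contains all the distributions used in our lower bounds, so the three theorems hold for it too.

## 5. Technical details

**5.1. Preliminaries.** Below, $n$ is large, bounds are uniform over $\mathcal F$, and $C,c$ denote positive constants that do not depend on $n$, $\delta$ or the bandwidths. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$.

Since $s\ge1$, the bounds on $f$ and $[f]_s$ imply that $f$ is uniformly Lipschitz on $[a-B^{-1},a]$. The quantile transform gives $a-M=U/f(a)+O(U^2)$, where $U$ is the minimum of $n$ uniform variables. Hence $E(a-M)^q=O(n^{-q})$ for each $q>0$, the probability that $a-M>n^{-1/2}$ is negligible, and
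$$\beta=\frac{1+O(n^{-1})}{nf(a)},\qquad \operatorname{var}(M)=\beta^2\{1+O(n^{-1})\}.\tag{5.1}$$

**LEMMA 5.1.** *For each $\varepsilon>0$ there is a kernel of order $s$ with $\Lambda(K)\le1+\varepsilon$ and $\|K\|^2\le C_s+\varepsilon$.*

*Proof.* Any kernel of order $s$ satisfies $|\psi(0)|\le\Lambda(K)[\psi]_s+\|K\|\|\psi\|$, and applying this to dilations of $\psi$ shows that $I_s>0$. By rescaling, each $\psi\in\mathcal D$ satisfies
$$|\psi(0)|\le(\|\psi\|^2/I_s)^{s/(2s+1)}[\psi]_s^{1/(2s+1)}\le[\psi]_s+C_s^{1/2}\|\psi\|,$$
where the second step is the weighted arithmetic–geometric mean inequality. By the Hahn–Banach theorem there is $K_0\in L^2$ with $\|K_0\|^2\le C_s$ and
$$\Big|\int K_0\psi-\psi(0)\Big|\le[\psi]_s\qquad(\psi\in\mathcal D).\tag{5.2}$$

We now truncate $K_0$. Let $\chi_0$ be smooth, with values in $[0,1]$, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $0<\eta<1<R$ put $\chi(t)=\chi_0\{\eta\log(t/R)\}$. Then $t^j|\chi^{(j)}(t)|\le C\eta$ for $1\le j\le p+1$.

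Suppose $\psi$ is smooth, $[\psi]_s\le1$, and $\psi^{(j)}(0)=0$ for $j\le p$, so that $|\psi^{(j)}(t)|\le t^{s-j}$. Put $\alpha=s-p$. By Leibniz's rule, $(\chi\psi)^{(p)}-\chi\psi^{(p)}$ is bounded by $C\eta t^\alpha$ and its derivative by $C\eta t^{\alpha-1}$. Also, for $x<y$,
$$|\chi(y)\psi^{(p)}(y)-\chi(x)\psi^{(p)}(x)|\le(y-x)^\alpha+C\eta x^\alpha\log(y/x)\le(1+C\eta/\alpha)(y-x)^\alpha.$$
Thus $[\chi\psi]_s\le1+C\eta$, and (5.2) gives $|\int K_0\chi\psi|\le1+C\eta$, uniformly in $R$.

For fixed $\eta$ and $j\le p$ we have $[t^j\chi]_s=O(R^{j-s})$. So by (5.2) the moments of $K_0\chi$ converge to the required values as $R\to\infty$. Make them exact by adding a small polynomial on $[0,1]$. Then approximate in $L^2$ by a bounded function with the same support and moments. These steps change the two bounds by arbitrarily little. Subtraction of the Taylor polynomial, and mollification, extend the bound on $|\int K\psi-\psi(0)|$ to every $\psi$ with $[\psi]_s\le1$. ∎

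If $\psi\in L^2$, $\psi(0)=1$ and $[\psi]_s\le1$, the lemma applied to $\psi(\cdot/x)$ gives $1\le x^{-s}+(C_sx)^{1/2}\|\psi\|$. Taking $x^s=2s+1$ yields $\|\psi\|^2\ge I_s$, as claimed after Theorem 4.1.

**5.2. Proof of Theorem 4.1: Upper bound.** Fix $K$, and suppose $h\to0$ and $nh\ge C_0$. Work on the event $\mathcal E=\{a-M\le n^{-1/2}\}$. Given $M=y$, the $Y_j$ are independent and identically distributed, with density $f(y-u)/F(y)$ for small $u\ge0$. Extend them to an infinite sequence, so that $\beta^*$ is always defined. The conditional mean of $K_h(Y_j)$ is
$$\theta(y)=F(y)^{-1}\int K(u)f(y-hu)\,du.$$
On $[a-n^{-1/2},a]$ this function is uniformly Lipschitz and equals $f(a)+o(1)$.

The pilot average has conditional mean $\theta(M)+O(n^{-1/4})$, and $n_1h_1\ge n^{1/2}$. Rosenthal's inequality therefore gives, for each $q\ge2$,
$$E\{|1-r\theta(M)|^q\mid M\}=O(n^{-q/4}).\tag{5.3}$$

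We use the formula $E\prod_{j\le N}g(Y_j)=\exp[m\{Eg(Y_1)-1\}]$, conditionally on $M$ and $r$. Applied to powers of the factors in (2.3), it shows that $n\beta^*$ has bounded conditional moments of every order. The events $\mathcal E^c$, $\{N\ge n-n_1\}$ and $\mathcal E\cap\{\beta^*>1\}$ thus have negligible probability, and $\hat\beta-\beta^*I(\mathcal E)$ has negligible second moment.

The same formula, with (2.2), gives
$$E(\beta^*\mid M,r)=\frac rn\sum_i\omega_ie^{z_i\{1-r\theta(M)\}}=\frac1{n\theta(M)}+R_n.\tag{5.4}$$
By (5.3), the $L^2$ norm of $R_nI(\mathcal E)$ is $O(n^{-1-J/2})$. Moreover $|F(y)\theta(y)-f(y)|\le L\Lambda(K)h^s$, and $n^{-J/2}=o(h^s)$. Comparing (5.4) with (2.1), and using (5.1), we find
$$|E(\hat\beta)/\beta-1|\le\{1+o(1)\}\,LB\Lambda(K)h^s.\tag{5.5}$$

Now assume $nh\to\infty$. Put $\rho=E\{K_h(Y_1)^2\mid M\}=\{1+o(1)\}f(a)\|K\|^2/h$. The product formula gives
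$$\operatorname{var}(\beta^*\mid M,r)=\frac{r^2}{n^2}\sum_{i,l}\omega_i\omega_le^{(z_i+z_l)\{1-r\theta(M)\}}\big(e^{z_iz_lr^2\rho/m}-1\big).$$
Here $r$ is bounded, $rf(a)\to1$ in probability and $\sum\omega_iz_i=1$. So the expectation of this conditional variance is $\{1+o(1)\}\beta^2\|K\|^2/\{nhf(a)\}$.

Since $\theta$ is Lipschitz, the conditional mean (5.4) contributes $O(n^{-4})$ to $\operatorname{var}(\hat\beta)$, and $\operatorname{cov}(M,\hat\beta)=O(n^{-3})$. As $n^{-1}=o\{(nh)^{-1}\}$, both $\operatorname{var}(\hat\beta)/\beta^2$ and $\operatorname{var}(M+\hat\beta)/\operatorname{var}(M)-1$ are at most
$$\{1+o(1)\}B\|K\|^2/(nh).$$

Define $h$ by $(1+\varepsilon)LB\Lambda(K)h^s=\delta$. Then $h\to0$, $nh\to\infty$, and $\hat\beta$ is $\delta$-accurate by (5.5). Take $K$ from Lemma 5.1, and let $\varepsilon\to0$ sufficiently slowly.

**5.3. Proof of Theorem 4.1: Lower bound.** All our lower bounds use the following family. Given a smooth function $\varphi$, put $g_t=1+t\varphi$ and $G_t(x)=\int_0^xg_t$. Let $F_{a,t}$ have density $g_t/G_t(a)$ on $[0,a]$. Let $S$ be a $\delta$-accurate estimator, with mean $\mu(a,t)$ under $F_{a,t}$, and put
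$$\beta(a,t)=\int_0^a\{G_t(x)/G_t(a)\}^ndx,\qquad b=\mu-\beta.$$
Then $|b|\le\delta\beta$ whenever $F_{a,t}\in\mathcal F$.

Fix $\lambda\in(B^{-1},B)$ and $\psi\in\mathcal D$ with $\psi(0)=1$ and $[\psi]_s<1$. Define
$$A=(2s+1)\delta,\qquad h=\{A/(\lambda L)\}^{1/s},\qquad \varphi(x)=A\psi\{(\lambda-x)/h\}.$$
Then $h\to0$, $nh\to\infty$ and $[\varphi]_s=\lambda L[\psi]_s$. For a small fixed $\eta>0$, we have $F_{a,t}\in\mathcal F$ whenever $\lambda-3\eta\le a\le\lambda$ and $|t|\le1$.

Put $\ell=\delta^{1/2}h$ and $\mathcal I=[\lambda-\ell,\lambda]$. Uniformly on $\mathcal I\times[-1,1]$, we have $\beta\sim\lambda/n$ and $\operatorname{var}(M)\sim(\lambda/n)^2$. We may assume that $\operatorname{var}(S)=O(n^{-2})$ on this set, since otherwise there is nothing to prove.

*Step 1: The variance of $S$.* Let $a\in\mathcal I$, and write $\Phi(x)=\int_0^x\varphi$, which is $O(Ah)$. We have
$$\frac\partial{\partial t}\log\frac{G_t(a-u)}{G_t(a)}=-\int_{a-u}^a\Big(\frac\varphi{G_t}-\frac{g_t\Phi}{G_t^2}\Big).$$
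This is $O(Au)$ for all $u$, since the integrand vanishes to the left of $\lambda-Ch$. It equals $-\{1+o(1)\}Au/\lambda$ for $u=O(n^{-1})$, because $\ell+u=o(h)$ there. Dominated convergence gives $\partial\beta/\partial t\sim-A\lambda/n$, uniformly. Hence
$$\mu(a,-1)-\mu(a,1)\ge\{1+o(1)\}\,2(A-\delta)\lambda/n.$$

The Fisher information for $t$ in one observation is the variance of $\varphi/g_t$, and is at most $\{1+o(1)\}A^2h\|\psi\|^2/\lambda$. Integrating the Cramér–Rao inequality over $t$, and applying the Cauchy–Schwarz inequality, we obtain
$$\frac12\int_{-1}^1\operatorname{var}_{a,t}(S)\,dt\ge\{1+o(1)\}\frac{\lambda^2}{n^2}\Big(\frac{2s}{2s+1}\Big)^2\frac\lambda{nh\|\psi\|^2}.\tag{5.6}$$
Letting $\|\psi\|^2\downarrow I_s$ and $\lambda\uparrow B$ proves the bound for $V_n$.

*Step 2: The covariance with $M$.* For $W_n$ we must exclude a gain from negative correlation between $S$ and $M$. Fix $t$ and suppress it in the notation. Put $\pi(a,u)=\{G(a-u)/G(a)\}^n$. Given $M\le a-u$, the data are a sample from $F_{a-u}$. Since $a-M=\int_0^aI(M\le a-u)\,du$, it follows that
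$$\operatorname{cov}_a(M,S)=\int_0^a\pi(a,u)\{\mu(a)-\mu(a-u)\}\,du.\tag{5.7}$$
The range $u>\eta$ makes a negligible contribution, by the Cauchy–Schwarz inequality applied to $\pi(a,u)\mu(a-u)=E_a\{S\,I(M\le a-u)\}$.

For $u\le\eta$, the function $g/G$ is uniformly Lipschitz and bounded away from zero on the relevant interval. Therefore
$$\pi(a,u)\le e^{-cnu},\qquad |\partial\pi(a,u)/\partial a|\le Cnu\,e^{-cnu}.$$
Split $\mu$ as $\beta+b$. By (5.1), $|\beta(a)-\beta(a-u)|\le C(u/n+n^{-2})$, so $\beta$ contributes $O(n^{-3})$ to (5.7). For $b$, write
$$\int_{\mathcal I}\pi(a,u)\{b(a)-b(a-u)\}\,da=\Big(\int_{\mathcal I}-\int_{\mathcal I-u}\Big)\pi(a,u)b(a)\,da+\int_{\mathcal I}\{\pi(a-u,u)-\pi(a,u)\}b(a-u)\,da.$$
This is bounded in absolute value by $C(\delta/n)(u+\ell nu^2)e^{-cnu}$. Integrating over $u$ gives
$$\frac1\ell\int_{\mathcal I}\operatorname{cov}_{a,t}(M,S)\,da=O\Big(\frac\delta{n^3\ell}+\frac1{n^3}\Big)=o\Big(\frac1{n^3h}\Big),$$
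uniformly in $t$. So the average over $\mathcal I\times[-1,1]$ of $\operatorname{var}(M+S)-\operatorname{var}(M)$ also satisfies the bound (5.6). This proves the result for $W_n$. ∎

**5.4. Proof of Theorem 4.2: Upper bound.** Put $\Delta=a-x_0$. Every retained $\mathbf j$ has $\max_ij_i\le2\tau_k=O(\log n)$, so $|T-a|$ is bounded by a fixed power of $n$. We may therefore restrict attention to the event $\Delta\le n^{-1/2}$. As in (5.3), given $x_0$, the $q$th moment of $\sup_{[x_0,a]}|1-rf|$ is $O(n^{-q/4})$. The last term in (3.1) thus has mean absolute value $O(n^{-1-(\kappa+1)/4})=O(\delta/n)$.

*Size of the terms.* On $[x_0,a]$ we have $|e_0|\le C$ and, for $j\ge1$, $|e_j|\le CH_j^s$. For $j\ge1$ the function $D_j$ is bounded, and is $O(H_j^s)$ outside $[a-2H_j,a]$. As $s\ge1$, it follows that $\int_{x_0}^\infty|D_j|\le C(1+n\Delta)H_j$, and this also holds for $j=0$. Hence
$$|Z_{l,\mathbf j}|\le C(1+n\Delta)\,n^{-1-ks}\,2^{-w(\mathbf j)}.\tag{5.8}$$
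These bounds also justify the expansion (3.1).

*Second moments.* Condition on $x_0$ and $r$. An empirical factor $\xi$ of level $j$ is a constant plus an average of $m$ independent kernel terms with bandwidth at most $2H_j$. So, for $x,x'\in[x_0,a]$,
$$|E\{\xi(x)\xi(x')\}|\le C\{1+2^jI(|x-x'|\le2H_j)\}.$$
The factors are independent, and the estimator of $D_{j_0}$ vanishes beyond $a$. Keep the indicator for one factor of the highest level, and bound it by 1 for the others. Integrating over $x$ and $x'$ gives
$$E(\hat Z_{l,\mathbf j}^2\mid x_0,r)\le C\,2^{v(\mathbf j)}(\Delta^2+\Delta/n),\qquad v(\mathbf j)=\sum_{i=0}^kj_i-\max_ij_i.\tag{5.9}$$

*Summation.* For $k=0$, the discarded terms contribute $O(\delta/n)$ to the bias, by (5.8). The retained terms telescope to a single term, with $f^+_{\lfloor\tau_0\rfloor}$ in place of $D_{j_0}$. By the argument for (5.9), its estimator has second moment $O(n^{-2})$.

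Let $k\ge1$. For integers $t\ge0$ put $N_t=\#\{i:j_i>t\}$. Summing over those $t$ with $N_t\ge1$, and using $s\ge1$, we have
$$v=\sum(N_t-1),\qquad w\ge\sum\{1+(N_t-1)s\}.$$
Consequently $kw-(ks+1)v\ge\sum(k+1-N_t)\ge\sigma$. By (3.2), every retained vector satisfies
$$(ks+1)\,v(\mathbf j)\le k\tau_k-\sigma(\mathbf j)/2.$$

Divide the vectors into chains whose members differ by multiples of $(1,\dots,1)$. Along a chain $\sigma$ is constant, $w$ increases in steps of $ks+1$, and $v$ increases in steps of $k$. There are at most $(\sigma+1)^{k+1}$ chains with a given $\sigma$. Summing geometric series along the chains gives
$$\sum_{\rm discarded}2^{-w}\le C\sum_{\sigma\ge0}(\sigma+1)^{k+1}2^{-\tau_k-\sigma/(2k)}\le C\,2^{-\tau_k},$$
$$\sum_{\rm retained}2^{v/2}\le C\sum_{\sigma\ge0}(\sigma+1)^{k+1}2^{(k\tau_k-\sigma/2)/\{2(ks+1)\}}\le C\,2^{k\tau_k/\{2(ks+1)\}}.$$

Recall that $2^{-\tau_k}=n^{ks}\delta$, and let $\mathcal M\ge1$ denote the maximum in (4.1). By (5.8), (5.9) and Minkowski's inequality,
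$$|E(T)-a|\le C\delta/n,\qquad E(T-a)^2\le Cn^{-2}\mathcal M.$$
Apply the construction with $\Gamma+1$ in place of $\Gamma$ and a small constant multiple of $\delta$ in place of $\delta$. This changes $\mathcal M$ by a bounded factor and makes $T-M$ $\delta$-accurate. The upper bounds now follow from (5.1).

**5.5. Proof of Theorem 4.2: Lower bound.** The idea is that an endpoint could not be located if the density were allowed to vanish near it. An estimator that makes little use of tight clusters of data has a mean that is nearly a low-degree polynomial in the size of a local perturbation. We extrapolate this polynomial to the value at which the density vanishes.

We use the notation at the start of Section 5.3. Fix a smooth $\varphi_0$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Fix a smooth probability density $\zeta_0$ supported in $(-1,1)$. Let $H\le c_0/n$, where $c_0\le1/4$ is a small constant, and let $(y-H,y+H)\subset[1-n^{-1},1]$. Put
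$$\varphi(x)=\varphi_0\{(x-y)/H\},\qquad \zeta(x)=\zeta_0\{(x-y)/H\},\qquad A=LH^s/(2[\varphi_0]_s).$$
Then $F_{a,t}\in\mathcal F$ for $1-n^{-1}\le a\le1$ and $0\le t\le A$. Also $G_t(a)=a+t\Phi(a)$, with $0\le\Phi\le4H$.

For a $\delta$-accurate estimator $S$,
$$\int_{[0,a]^n}S(x)\prod_ig_t(x_i)\,dx=\int_0^aG_t^n+G_t(a)^nb(a,t).$$
Multiply by $-\zeta'(a)$ and integrate over $a$. Let $E_0$ denote expectation for a uniform sample on $[0,1]$. Since $\int|\zeta'|\le C$ and $G_t(a)^n\le C$, we obtain
$$\Psi(t):=E_0\Big[S\,\zeta(M)\prod_{i=1}^n\{1+t\varphi(X_i)\}\Big]=\int\zeta(a)G_t(a)^nda+O(\delta/n),\tag{5.10}$$
uniformly in $0\le t\le A$. Note that $Q:=\int\zeta(a)a^nda\ge cH$.

Fix $k\ge1$. For a function $P$ on $[0,A]$, let $\nu(P)$ be the value at $-1$ of the polynomial of degree at most $k$ that interpolates $P$ at $0,A/k,\dots,A$. Lagrange's formula gives $|\nu(P)|\le CA^{-k}\sup_{[0,A]}|P|$. Also $\nu(P)=P(-1)$ for polynomials of degree at most $k$. Together these show that $|\nu(t^j)|\le C$ for every $j\ge0$. Thus, for any polynomial $P$ with nonnegative coefficients,
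$$|\nu(P)-P(0)|\le C\{P(1)-P(0)\}.\tag{5.11}$$

By (5.11), $\nu\{G_t(a)^n\}=a^n\{1+O(nH)\}$. Apply $\nu$ to (5.10). If $c_0$ and $c_1$ are small enough, then
$$\nu(\Psi)\ge cH\qquad\text{whenever}\quad\delta/n\le c_1H^{ks+1}.\tag{5.12}$$

Let $N$ be the number of observations, other than the maximum, within $3H$ of $M$. If $\zeta(M)\ne0$ then $\varphi(M)=1$. The product in (5.10) is then a polynomial in $t$ of degree at most $N+1$ that vanishes at $t=-1$. So $\nu$ annihilates it when $N<k$, and by (5.11) maps it to a number of size at most $C2^N$ otherwise. Hence
$$cH\le E_0\{|S|\,2^NI(N\ge k)\,I(|M-y|<H)\}.$$
Sum this over at least $1/(4nH)$ values of $y$ for which the intervals $(y-H,y+H)$ are disjoint. This gives
$$c/n\le E_0\{|S|\,2^NI(N\ge k)\,I(M\ge1-n^{-1})\}.$$
Given $M\ge1-n^{-1}$, the variable $N$ is binomial with mean at most $4nH$. The conditional mean of $4^NI(N\ge k)$ is therefore at most $\sum_{j\ge k}(16nH)^j/j!\le C(nH)^k$. By the Cauchy–Schwarz inequality,
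$$E_0(S^2)\ge c\,n^{-2}(nH)^{-k}.\tag{5.13}$$

Let $k$ attain the maximum $\mathcal M$ in (4.1). Since $\mathcal M\ge1$ we have $k\le\Gamma/s$, so only finitely many $k$ arise. Choose $H$ to give equality in the condition in (5.12). If $\mathcal M$ exceeds a large constant then $nH\le c_0$, and (5.13) yields $E_0(S^2)\ge cn^{-2}\mathcal M$. Now $E_0(S)=O(n^{-1})$ and $\operatorname{var}_0(M)=O(n^{-2})$. After increasing that constant if necessary, we conclude that $V_n(\delta)$ and $W_n(\delta)$ are both at least $c\mathcal M$.

When $\mathcal M$ is below the constant, it suffices by monotonicity in $\delta$ to show that $V_n(n^{-s})$ and $W_n(n^{-s})$ are bounded below by a positive constant. If either had lower limit at most 0, we could choose $d_n\to\infty$ so slowly that Theorem 4.1, with $\delta=d_nn^{-s}$, would be contradicted. ∎

**5.6. Proof of Theorem 4.3.** The upper bound is (5.5) with $h=C_0/n$, since its proof did not use $nh\to\infty$.

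For the lower bound, let $S\ge0$ be $\delta$-accurate, and use (5.10) with $H=c_0/n$. We have $\varphi\ge0$, and $\varphi(M)=1$ whenever $\zeta(M)\ne0$. Therefore $\Psi(A)\ge(1+A)\Psi(0)$. On the other hand, (5.10) gives
$$\Psi(0)\ge Q-C\delta/n,\qquad \Psi(A)\le(1+CnHA)Q+C\delta/n.$$
If $c_0$ is so small that $CnH\le\frac12$, these inequalities imply $AQ\le C\delta/n$. Since $AQ\ge cH^{s+1}$, we conclude that $\delta\ge cn^{-s}$. ∎
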